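\documentclass[preprint,10pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newproof{proof}{Proof}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}
\title{A trace proof of the solvability conditions for the
$\top$-Stein equation $X=AX^\top B+C$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the necessary and sufficient conditions, due in
this form to Lin and Chiang, for the $\top$-Stein equation $X=AX^\top B+C$
to have a unique solution. The eigenvalues of the map $X\mapsto AX^\top B$
are read off from the traces of its powers. The coefficients are never
transformed, and one computation covers all complex matrices, square or
rectangular, of any rank.
\end{abstract}
\end{frontmatter}

\section{Introduction}

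This note concerns the unique solvability of the $\top$-Stein equation
\begin{equation}\label{TS}
X=AX^\top B+C,
\end{equation}
in which $A,B,C\in\mathbb{C}^{m\times n}$ are given,
$X\in\mathbb{C}^{m\times n}$ is unknown, and $\top$ is the transpose without
conjugation. Substituting \eqref{TS} into itself produces the Stein equation
\begin{equation}\label{S}
X=AB^\top XA^\top B+C+AC^\top B.
\end{equation}
Zhou, Lam and Duan~\cite{ZLD11} obtained a sufficient condition from
\eqref{S}. It is not necessary: for $m=n=1$ and $AB=-1$, equation \eqref{TS}
has one solution, while every number solves \eqref{S}.

The exact conditions are the main theorem of Lin and
Chiang~\cite[Theorem~2.1]{LC}; see also \cite{CCL,IV,VI} for conditions and
algorithms from the same period. The proof in \cite{LC} triangularizes $A$
and $B^\top$ together by the periodic Schur decomposition~\cite{BGV}, which
is extended to rectangular matrices of any rank by generalized inverses and
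a compactness argument. A Kronecker matrix of order $mn$ is then permuted to
block triangular form. Chiang~\cite{C13} shortens this for square matrices by
quoting the decomposition, and leaves the permutation to the reader.
De~Ter\'an, Iannazzo, Poloni and Robol~\cite[Corollary~9]{DIPR18} derive the
conditions from a theorem on the more general equation
$AXB+CX^\top D=E$. Their treatment of systems of such
equations~\cite{DIPR19} again rests on the periodic Schur decomposition and an
ordering of the unknowns.

None of these steps is needed. As observed in \cite{LC}, the square of the
map $X\mapsto AX^\top B$ is easy to analyze, but it determines the
eigenvalues of the map only up to sign. Our point is that the traces of the
odd powers are just as easy to compute, and that they fix the signs. We use
only the identity $\tr(PQ)=\tr(QP)$ and the fact that $\tr S^k$ is the sum of
the $k$th powers of the eigenvalues of $S$.

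Recovering eigenvalues from power sums is a classical device, and the
eigenvalue list in Lemma~\ref{spec} is the one found in
\cite[Lemma~2.2]{LC}. The trace formulas \eqref{basic} are standard in
Kronecker notation. We recall the second of them, together with the
eigenvalue list in the special case where $A=B$ is real, from Magnus and
Neudecker~\cite{MN}. What we contribute is the derivation of the general
criterion from traces, which we have not seen elsewhere.

Section~2 contains the whole proof and relies on none of the cited papers.
Section~3 records a consequence for Smith-type iterations, and Section~4
concludes.

\section{Solvability conditions of the matrix equation $X=AX^\top B+C$}

Define the linear map $T$ on $\mathbb{C}^{m\times n}$ and the $n\times n$
matrix $M$ by
\[
T(X)=AX^\top B,\qquad M=A^\top B .
\]
Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $M$, repeated
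according to algebraic multiplicity, and let $\sigma(M)$ be the set they
form. Equation \eqref{TS} is the square linear system $(I-T)X=C$. Whatever
$C$ is, it therefore has exactly one solution if and only if $1$ is not an
eigenvalue of $T$. We compute first the traces of the powers of $T$, and then
its eigenvalues.

\begin{Lemma}\label{traces}
We have $\tr T^{2k}=(\tr M^k)^2$ for $k\ge1$, and
$\tr T^{2k+1}=\tr M^{2k+1}$ for $k\ge0$.
\end{Lemma}

\begin{proof}
For matrices $P,Q$ of the appropriate sizes, the coefficient of $x_{ij}$ in
$(PXQ)_{ij}$ is $p_{ii}q_{jj}$, and its coefficient in $(PX^\top Q)_{ij}$ is
$p_{ij}q_{ij}$. Summing over $i$ and $j$ gives
\begin{equation}\label{basic}
\tr(X\mapsto PXQ)=\tr P\,\tr Q,\qquad
\tr(X\mapsto PX^\top Q)=\tr(P^\top Q).
\end{equation}
Since $T^2(X)=AB^\top XM$, we have
\[
T^{2k}(X)=(AB^\top)^kXM^k,\qquad
T^{2k+1}(X)=(AB^\top)^kA\,X^\top BM^k .
\]
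Hence, by \eqref{basic},
\begin{align*}
\tr T^{2k}&=\tr\big((BA^\top)^k\big)\,\tr M^k=(\tr M^k)^2,\\
\tr T^{2k+1}&=\tr\big(A^\top(BA^\top)^kBM^k\big)=\tr M^{2k+1}.
\tag*{$\square$}
\end{align*}
\end{proof}

\begin{Lemma}\label{spec}
The nonzero eigenvalues of $T$, with their algebraic multiplicities, are the
nonzero members of the list
\begin{equation}\label{list}
\lambda_i\quad(1\le i\le n),\qquad
\pm\sqrt{\lambda_i\lambda_j}\quad(1\le i<j\le n),
\end{equation}
where both signs are included for each pair $i<j$.
\end{Lemma}

\begin{proof}
In an odd power sum of \eqref{list} the square roots cancel in pairs, leaving
$\sum_i\lambda_i^{2k+1}=\tr M^{2k+1}$. The even power sums are
\[
\sum_i\lambda_i^{2k}+2\sum_{i<j}\lambda_i^k\lambda_j^k=(\tr M^k)^2 .
\]
By Lemma~\ref{traces}, the list \eqref{list} and the list of eigenvalues of
$T$ thus have the same power sums for all positive exponents. So every
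polynomial $f$ with $f(0)=0$ has the same sum over the two lists. Given
$z\ne0$, choose $f$ to equal $1$ at $z$, and to vanish at $0$ and at every
number other than $z$ in either list. The two sums then count the occurrences
of $z$ in the two lists. \hfill$\square$
\end{proof}

The theorem of Lin and Chiang follows by asking when $1$ occurs in
\eqref{list}.

\begin{Theorem}\label{main}
Let $A,B,C\in\mathbb{C}^{m\times n}$. Equation \eqref{TS} has a unique
solution if and only if both of the following hold:
\begin{enumerate}
\item[(a)] if $\lambda\in\sigma(A^\top B)$ and $\lambda\ne0,-1$, then
$1/\lambda\notin\sigma(A^\top B)$;
\item[(b)] if $-1\in\sigma(A^\top B)$, then its algebraic multiplicity is
one.
\end{enumerate}
\end{Theorem}

\begin{proof}
By Lemma~\ref{spec}, unique solvability fails exactly when $\lambda_i=1$ for
some $i$, or $\lambda_i\lambda_j=1$ for some $i<j$. This happens exactly when
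$1$ is an eigenvalue of $M$, or two different eigenvalues of $M$ are
reciprocal, or $-1$ is a repeated eigenvalue of $M$. The first two cases
together are the negation of (a), and the third is the negation of (b).
\hfill$\square$
\end{proof}

\section{Smith-type iterative methods}

Lemma~\ref{spec} also describes the range of the $r$-Smith
iteration~\cite{ZLD09}, which is applied to \eqref{TS} in
\cite[Section~3]{LC}. For an integer $r\ge2$, the iteration reads, in our
notation,
\[
X_0=C+T(C),\qquad X_{k+1}=\sum_{i=0}^{r-1}T^{2ir^k}(X_k).
\]
Write $\rho$ for the spectral radius. The sufficiency in the next statement
is already noted in \cite{LC}.

\begin{Corollary}
The sequence $X_k$ converges to a solution of \eqref{TS} for every $C$ if and
only if $\rho(A^\top B)<1$.
\end{Corollary}

\begin{proof}
Lemma~\ref{spec} gives $\rho(T)=\rho(A^\top B)$, and induction gives
$X_k=\sum_{0\le i<2r^k}T^i(C)$. If $\rho(T)<1$, these sums converge to
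$(I-T)^{-1}C$. Conversely, convergence to a solution forces
$T^{2r^k}(C)=C-(I-T)X_k\to0$. Taking for $C$ each eigenvector of $T$ shows
that $\rho(T)<1$. \hfill$\square$
\end{proof}

\section{Conclusion}

The solvability conditions for the $\top$-Stein equation follow from the two
trace identities of Lemma~\ref{traces}. These replace the periodic Schur
decomposition, its extension to rectangular coefficients, and the reordering
of the Kronecker system, and they still yield every nonzero eigenvalue of
$X\mapsto AX^\top B$ with its multiplicity. The exceptional role of $-1$ is
visible in \eqref{list}: one copy of this eigenvalue contributes only $-1$,
whereas two copies also contribute the pair $\pm1$.

\end{document}
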